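# Tiered Count-Mean Sketch: The Exact Minimax $l_2$ Loss of One-Round Locally Private Frequency Estimation for Large Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimized Count-Mean Sketch and Subset Selection estimate the frequencies of $d$ values from $n$ locally private reports with $l_2$ loss about $d\sigma^2$, where $\sigma=2e^{\epsilon/2}/(\sqrt n(e^\epsilon-1))$. For $d\gg\sqrt n$, we determine the minimax loss over all one-round protocols and all estimators. It equals $(\kappa(\epsilon)+o(1))\,\sigma\sqrt{2\ln(d\sigma)}$, where $\kappa(\epsilon)$ is given by a variational formula free of $n$ and $d$. We show that $\kappa(\epsilon)<1$ for every $\epsilon>0$, and that it lies between $0.698$ and $0.711$ for large $\epsilon$. The optimum is approached by a Count-Mean Sketch that uses a shared seed of $\log_2\ln d+O(1)$ bits to estimate different values with unequal precision. Without a seed, the constant cannot be below $1$. Thus Subset Selection and the optimized Count-Mean Sketch are strictly suboptimal for large dictionaries, even among non-interactive protocols and however their reports are decoded.

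## 1. Introduction

In frequency estimation under local differential privacy (LDP), each of $n$ clients holds a value from a dictionary of size $d$ and sends one randomized report. A server then estimates how often each value occurs. Pan [1] optimized the Count-Mean Sketch with randomized response (OCMS+RR) for this task. With $O(\log d)$ bits per report, its $l_2$ loss for large $d$ is, up to rounding of the hash range,

$$d\sigma^2,\qquad\text{where }\ \sigma=\frac{2e^{\epsilon/2}}{\sqrt n\,(e^\epsilon-1)}.$$

This is essentially the least loss of an unbiased estimator [2]. Once $d\gg\sqrt n$, biased estimators do much better [7]. To our knowledge, the published results determine neither the optimal constant in this range nor a mechanism attaining it.

This paper determines both. Let

$$L=\ln(d\sigma),\qquad \Lambda=\sigma\sqrt{2L}.$$

We prove that the minimax loss of one-round protocols is

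$$l_2^*=(\kappa(\epsilon)+o(1))\,\Lambda,\qquad \max\Big\{0.698,\ \frac1{\cosh(\epsilon/2)}\Big\}\le\kappa(\epsilon)<1 .$$

Protocols without a common random seed cannot go below $(1-o(1))\Lambda$. For large $\epsilon$ we have $\kappa(\epsilon)^2\approx 1/2$, so the seed saves about half of the clients.

The gain has a simple source. After thresholding, a value costs its squared frequency if it is missed, and almost nothing otherwise. If all values have the same noise level, the worst dataset places all its mass just below the common threshold. Our Tiered Count-Mean Sketch (TCMS) randomly sorts the dictionary into tiers with different noise levels. A dataset fixed in advance cannot lie just below all of their thresholds.

Section 3 presents TCMS and the main theorem. Section 4 relates it to existing estimators. Section 5 compares costs and determines how long the seed must be. The proofs are in the appendices.

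### 1.1 Previous Work

The private Count-Mean Sketch is due to Apple [11]. Ye and Barg [3, 4] analyzed Subset Selection and proved it asymptotically minimax for fixed $d$. Block designs give the same loss with shorter reports [5]. Pan [2] showed that unbiased frequency estimation has optimal loss $\frac{(d-1)(4de^\epsilon-(e^\epsilon+1)^2)}{nd(e^\epsilon-1)^2}\sim d\sigma^2$, up to rounding of the subset size.

For large dictionaries and $\epsilon\le1$, Duchi, Jordan and Wainwright [6] proved a lower bound of order $1/\sqrt{n\epsilon^2}$. Bassily [7] obtained $O(\sqrt{\log d/(n\epsilon^2)})$ by projecting onto the simplex. Acharya et al. [8] found the sample complexity for sparse distributions, including its logarithmic factor, up to constants. Wang et al. [9] compared thresholding with other post-processing methods. Public randomness is known not to improve the order of the $l_1$ risk [10].

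We borrow several ideas:

- The quantity $\Lambda$, and thresholding as the way to attain it, come from the Gaussian theory of $\ell_1$ balls of Donoho and Johnstone [12].
- Reporting a hash function drawn from a tilted distribution follows PI-RAPPOR [13].
- The seed is shortened by Newman's sampling argument [14].
- The lower bound combines the energy-increment proof of weak regularity [15] with the usual change-of-measure proof of a strong converse.
- Unequal power allocation appears in sparse superposition codes [16] and in compressed sensing with known non-uniform sparsity [17]. Here the allocation is random, and it is balanced in the manner of the equal-revenue distribution of auction theory.

## 2. Background

### 2.1 Local Differential Privacy

Write $K=e^\epsilon$. A mechanism $M$ is $\epsilon$-LDP if $\Pr[M(x)=o]\le K\Pr[M(x')=o]$ for all inputs $x,x'$ and all reports $o$.

A *one-round protocol* first draws a public *seed* $\omega$, independently of the data. Given $\omega$, each client $i$ independently applies an $\epsilon$-LDP mechanism $M_{i,\omega}$ to its value. The server outputs any function of the seed and the reports. Seeds and reports range over finite sets of arbitrary size.

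Hash functions drawn independently for each client do not count as a seed, because they can be included in the reports.

### 2.2 Frequency Estimation

For a dataset $\mathbf X\in[d]^n$, let $f(x)$ be the fraction of clients holding $x$. As in [1],

$$l_2(\hat f)=\max_{\mathbf X}E\sum_{x\in[d]}(\hat f(x)-f(x))^2 .$$

Let $l_2^*$ be the infimum of this loss over one-round protocols. Put $I=(K-1)^2/(4K)=\sinh^2(\epsilon/2)$, so that $\sigma^2=1/(nI)$.

Statements about the loss assume that $\epsilon>0$ is fixed and that

$$n\to\infty,\qquad d/\sqrt n\to\infty,\qquad \ln d=o(n).$$

Then $L\to\infty$, $\Lambda\to0$ and $\sigma=o(\Lambda)$.

## 3. Tiered Count-Mean Sketch

**Definition 3.1.** A *layout* consists of finitely many *tiers* $u$ with probabilities $\gamma_u>0$, finitely many *tables* $y$ with weights $b_y>0$, and *levels* $s_{uy}\in[1,K]$ such that

$$\sum_y b_ys_{uy}=1\quad\text{for every tier }u.$$

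We write $\bar s_y=\sum_u\gamma_us_{uy}$ and $v_{uy}=(s_{uy}-1)(K-s_{uy})$. A *plan* is a probability distribution on finitely many layouts.

The seed of TCMS specifies a layout and a tier $u(x)$ for every value $x$. Fix an integer $w\ge2$ and a prime $P\in[d,2d]$, and view $[d]$ as a subset of $\mathbb F_P=\{0,\dots,P-1\}$. For a table $y$ and a polynomial $g$ over $\mathbb F_P$ of degree less than $w$, define

$$\ell_x(y,g)=1+(K-1)\operatorname{clip}_{[0,1]}\Big(P\,\frac{s_{u(x)y}-1}{K-1}-g(x)\Big).$$

For fixed $y$ and uniform $g$, these variables are $w$-wise independent. Each has mean $s_{u(x)y}$ and lies in $\{1,K\}$ with probability at least $1-1/P$. Its variance is therefore $\tilde v_{xy}=v_{u(x)y}+O(1/d)$.

A client holding $x$ reports the pair $(y,g)$ with probability $b_yP^{-w}\ell_x(y,g)$. These probabilities sum to one. Since $1\le\ell_x\le K$, the mechanism is $\epsilon$-LDP for every seed.

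### 3.1 Expectation and Variance

Let $S\subseteq[d]$ have at most $w-2$ elements. Let $\lambda(y,g)\in[1/K,1]$ be a weight that depends on $g$ only through its values on $S$. For $x\notin S$, set

$$D_x=\sum_yb_y\tilde v_{xy}\,E_g\lambda(y,g),\qquad 
\hat f_\lambda(x)=\frac1{nD_x}\sum_{i=1}^n\lambda(y_i,g_i)\big(\ell_x(y_i,g_i)-s_{u(x)y_i}\big),$$

where $E_g$ averages over uniform $g$. Also set

$$q_S(y,g)=\sum_{x\in S}f(x)\ell_x(y,g)+\sum_{x\notin S}f(x)s_{u(x)y}\in[1,K].$$

**Lemma 3.1.** *Fix the seed, $S$ and $\lambda$. If $D_x>0$, then $E\hat f_\lambda(x)=f(x)$ and*

$$\operatorname{Var}\hat f_\lambda(x)\le\frac1{nD_x^2}\Big(\sum_yb_y\tilde v_{xy}E_g[\lambda^2q_S]+K^2f(x)\Big).$$

The lemma is proved in Appendix A. With $\lambda\approx1/q_S$, it bounds the variance of a rare value by about $1/(nD_x)$.

### 3.2 Optimizing TCMS

The precision of a rare value depends on its own tier and on the tiers of the frequent values. A *profile* is a finite, possibly empty, list $\mathbf h=(h_1,\dots,h_r)$ of positive numbers with sum $H\le1$. It represents the frequencies of the frequent values.

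Draw a layout from a plan $\Pi$, and draw tiers $u_0,\dots,u_r$ independently from $\gamma$. Define the random variable

$$J(\mathbf h)=\sum_yb_yv_{u_0y}\,E_\zeta\Big[\frac1{(1-H)\bar s_y+\sum_{j=1}^rh_j\zeta_{jy}}\Big].$$

Here the $\zeta_{jy}\in\{1,K\}$ are independent with means $s_{u_jy}$, and $E_\zeta$ averages over them only. For the empty profile, $J(\mathbf h)$ equals $J_{u_0}$, where

$$J_u=\sum_y b_yv_{uy}/\bar s_y.$$

**Definition 3.2.** The *value* of a plan and the constant $\kappa$ are

$$\operatorname{val}(\Pi)=\sup_{\mathbf h,\ t>0}\ (1-H)\sqrt{I/t}\;\Pr[J(\mathbf h)\le t],\qquad \kappa(\epsilon)=\inf_\Pi\operatorname{val}(\Pi).$$

Informally, the dataset spreads mass $1-H$ over values of frequency $\Lambda\sqrt{I/t}$, and such a value is missed when $J(\mathbf h)\le t$.

We have $(s-1)(K-s)\le Is^2$, with equality at $s^*=2K/(K+1)$. Hence every one-tier layout has $J_u\le I$. The *flat layout* has one tier and one table, with level $s^*$ and weight $1/s^*$. It has $J_u=I$, and $J(\mathbf h)\ge I$ by Jensen's inequality, so its value is $1$.

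**Theorem 3.1 (main theorem).** *For every $\epsilon>0$,*

$$l_2^*=(\kappa(\epsilon)+o(1))\,\sigma\sqrt{2\ln(d\sigma)}.$$

*For every $\eta>0$, TCMS has loss at most $(\kappa(\epsilon)+\eta)\Lambda$ for large $n$, with reports of $O(\log d)$ bits and a seed of $\log_2\ln d+O(1)$ bits. The implied constants depend on $\epsilon$ and $\eta$.*

**Theorem 3.2.** *The constant $\kappa$ satisfies:*

1. *$\max\{0.698,\ 1/\cosh(\epsilon/2)\}\le\kappa(\epsilon)<1$ for every $\epsilon>0$.*
2. *$\kappa(\epsilon)=1-\epsilon^2/8+o(\epsilon^2)$ as $\epsilon\to0$.*
3. *$\kappa(\epsilon)<0.711$ for all sufficiently large $\epsilon$.*

Theorem 3.2 is proved in Appendix B. The upper bound of Theorem 3.1 follows from Theorem 3.3 below, and its lower bound is proved in Appendix D.

### 3.3 Implementation

Fix a plan of finite value and a small $\tau>0$. Put $\alpha=\tau^3$ and $w=\lceil4/\alpha\rceil+2$.

An *ideal seed* draws a layout from the plan and then gives all values independent tiers. We use a uniformly random member of a fixed list of $O(\ln d)$ seeds with the following property:

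> (∗) The joint law of the layout and the tiers of any $w$ distinct values is within total variation distance $\alpha$ of the ideal law.

To see that such a list exists, sample $C\ln d$ ideal seeds with $C$ large. Hoeffding's inequality and a union bound over the $O(d^w)$ relevant events give (∗) with positive probability.

**Algorithm 1 (server).**

1. Compute $\hat f_1$, the estimator of Section 3.1 with $\lambda\equiv1$ and no excluded values. Let $S=\{x:\hat f_1(x)\ge\alpha/2\}$. If $|S|>4/\alpha$, output zero and stop.
2. Let $\hat s_y$ be the number of reports in table $y$, divided by $nb_y$. With $[\,\cdot\,]$ denoting rounding to the nearest multiple of $\alpha^2$, set
$$\hat q(y,g)=\operatorname{clip}_{[1,K]}\Big([\hat s_y]+\sum_{x\in S}[\hat f_1(x)]\big(\ell_x(y,g)-s_{u(x)y}\big)\Big),\qquad\lambda=1/\hat q.$$
3. For $x\in S$, output $\hat f_1(x)$. For $x\notin S$, let $a_x=\Lambda\sqrt{I/D_x}$. Output $\hat f_\lambda(x)$ if it exceeds $(1+3\tau)a_x$, and $0$ otherwise.
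4. Clip every output to $[0,1]$.

**Theorem 3.3.** *For small $\tau$, Algorithm 1 has $l_2$ loss at most $(\operatorname{val}(\Pi)+C\tau+o(1))\Lambda$, where $C$ depends only on $\Pi$ and $\epsilon$.*

This theorem is proved in Appendix C.

## 4. Connection with Existing Frequency Estimators

The flat layout is essentially PI-RAPPOR [13], and it has the same variance on rare values as OCMS+RR with hash range $K+1$. It needs no seed and attains $(1+o(1))\Lambda$ as $\tau\to0$.

CMS+RR also has a direct tiered form. Take $T$ equally likely tiers, and give tier $u$ its own table of $m_u\ge1$ buckets. A client hashes its value into the table of its tier and applies randomized response over all $m=\sum_um_u$ buckets. The corresponding layout, in which the $m_u$ need not be integers, is

$$b_y=\frac{m_y}{m+K-1},\qquad s_{uy}=1+\frac{K-1}{m_u}\mathbf 1\{y=u\}.$$

It has

$$J_u=\frac{(K-1)^2(m_u-1)}{(m+K-1)\,(m_u+(K-1)/T)}.\tag{1}$$

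**Example.** Let $\epsilon=5$, so that $I\approx36.60$. Three tables with $5$, $20$ and $80$ buckets give $J_u\approx6.36$, $23.66$ and $52.67$. By Lemma B.1 only the empty profile matters, so the value is $\max_u\frac u3\sqrt{I/J_u}<0.834$.

## 5. Discussion

### 5.1 Precision and Communication Cost

The table compares losses in the regime of Section 2.2.

| Protocol | $l_2$ loss | Report bits |
|---|---|---|
| OCMS+RR [1] | about $d\sigma^2$ | $O(\log d)$ |
| Best unbiased estimator [2] | $(1+o(1))\,d\sigma^2$ | $O(\log d)$ |
| Hadamard Response with projection [7], $\epsilon\le1$ | $O(\sqrt{\log d/(n\epsilon^2)})$ | $O(\log d)$ |
| Any protocol without a seed | at least $(1-o(1))\Lambda$ | any |
| **TCMS** | **at most $(\kappa(\epsilon)+\eta)\Lambda$** | $O(\log d)$ |
| Any one-round protocol | at least $(\kappa(\epsilon)-o(1))\Lambda$ | any |

The loss of TCMS is smaller than $d\sigma^2$ by a factor of order $d\sigma/\sqrt{\ln(d\sigma)}$, which tends to infinity. Thresholding accounts for this unbounded factor, and the tiers account for the further factor $\kappa(\epsilon)$.

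These results are asymptotic and concern only the $l_2$ loss. We do not improve the worst-case MSE or $l_1$ bounds of [1], and we have no closed form for $\kappa(\epsilon)$.

### 5.2 Necessity of Shared Randomness

It is argued in [1] that public randomness does not reduce the communication cost of an unbiased sketch. It does reduce the minimax loss, provided there is enough of it.

**Theorem 5.1.** *Every one-round protocol whose seed takes $o(L)$ values has $l_2$ loss at least $(1-o(1))\Lambda$.*

This theorem is proved in Appendix D. It covers OCMS+RR, local hashing, RAPPOR, Subset Selection and block designs, each followed by an arbitrary decoder. Since $\kappa(\epsilon)<1$, none of them is minimax.

If $d\ge n^{1/2+c}$ for a constant $c>0$, then $L=\Theta(\ln d)$. In that case $\log_2\ln d\pm O(1)$ seed bits are necessary for any constant-factor gain over $\Lambda$, and sufficient to come within any fixed $\eta$ of the optimal constant.

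## 6. Conclusion

For dictionaries much larger than $\sqrt n$, the minimax $l_2$ loss of one-round private frequency estimation is $(\kappa(\epsilon)+o(1))\sigma\sqrt{2\ln(d\sigma)}$, with $\kappa(\epsilon)<1$. It is approached by a Count-Mean Sketch with logarithmic reports, in which a very short shared seed gives different values different precision.

## Appendix A. Derivation of the Expectation and Variance

Consider the term $\lambda\,(\ell_x-s_{u(x)y})$ contributed by a client holding $x'$.

Suppose $x'\ne x$. Under uniform $g$, the variable $\ell_x$ is independent of the values of $g$ on $S\cup\{x'\}$. The term therefore has mean zero and second moment

$$\sum_yb_y\tilde v_{xy}E_g[\lambda^2\ell_{x'}].$$

If also $x'\notin S$, then $E_g[\lambda^2\ell_{x'}]=s_{u(x')y}E_g\lambda^2$.

Suppose $x'=x$. The mean is $\sum_yb_yE_g[\lambda]\,E_g[\ell_x(\ell_x-s_{u(x)y})]=D_x$, and the second moment is at most $K^2$.

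Summing over the independent clients proves Lemma 3.1. ∎

## Appendix B. Proof of Theorem 3.2

### B.1 Lower bounds

Both lower bounds use only the empty profile.

**The bound $1/\cosh(\epsilon/2)$.** Expanding both sides verifies the identity

$$2Is\bar s+(I^2-I)\bar s^2-(s-1)(K-s)=\Big(s+I\bar s-\frac{K+1}2\Big)^2+I(\bar s-1)(K-\bar s).$$

The right side is nonnegative for $\bar s\in[1,K]$. Set $s=s_{uy}$ and $\bar s=\bar s_y$, multiply by $b_y/\bar s_y$, and sum over $y$. This gives $J_u\le I+I^2$. Taking $t=I+I^2$ shows that every plan has value at least $(1+I)^{-1/2}=1/\cosh(\epsilon/2)$.

**The bound $0.698$.** Let $z_u=\sqrt{J_u/(4I)}$. We claim that every layout satisfies $z_u<1$ and

$$\sum_u\gamma_u\frac{z_u^2}{(1-z_u)^2}\le1.\tag{2}$$

Put $r_{uy}=b_y(s_{uy}-1)$, $\bar r_y=\sum_u\gamma_ur_{uy}$ and $q_y=b_y+\bar r_y$, so that $\sum_yq_y=1$. The sum $\rho=\sum_yr_{uy}=1-\sum_yb_y$ does not depend on $u$. Write $\rho=(K-1)\theta/K$ with $\theta\in[0,1]$.

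If $\theta\in\{0,1\}$, every $J_u$ is zero and the claim holds. Otherwise, use

$$J_u=(K-1)\rho-(K-1)\sum_y\frac{r_{uy}\bar r_y}{q_y}-\sum_y\frac{r_{uy}^2}{q_y}.$$

Let $c_u=\sum_{y:\bar r_y>0}r_{uy}q_y/\bar r_y$ and $c'_u=((K-1)c_u+1)/K$. Then $\sum_u\gamma_uc_u\le1$, and hence $\sum_u\gamma_uc'_u\le1$. Apply Cauchy–Schwarz to each sum, and then the convexity of $1/c$:

$$J_u\le(K-1)\rho-\rho^2\Big(\frac{K-1}{c_u}+1\Big)\le(K-1)\rho-\frac{K\rho^2}{c'_u}.$$

Dividing by $4I$ gives $z_u^2\le\theta-\theta^2/c_u'<\theta$. Therefore

$$c'_u\ge\theta+\frac{\theta z_u^2}{\theta-z_u^2}\ge\theta+(1-\theta)\frac{z_u^2}{(1-z_u)^2}.$$

The last step uses $\theta(1-z)^2-(1-\theta)(\theta-z^2)=(\theta-z)^2$. Averaging over $u$ proves (2).

Now let $z_*=0.716$, and suppose that a plan has value at most $1/(2z_*)$. Then $\Pr[z_{u_0}\le z]\le z/z_*$ for all $z>0$. So $z_{u_0}$ stochastically dominates the uniform law on $[0,z_*]$, and (2) gives

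$$1\ge\frac1{z_*}\int_0^{z_*}\frac{z^2\,dz}{(1-z)^2}=1+\frac1{z_*}\Big(\frac{z_*}{1-z_*}+2\ln(1-z_*)\Big).$$

This is false, because $z_*/(1-z_*)>2.521$ while $-2\ln(1-z_*)<2.518$. Hence $\kappa\ge1/1.432>0.698$.

### B.2 Upper bounds

**Lemma B.1.** *If $s_{uy}\le R\bar s_y$ for all $u$ and $y$, then $J(\mathbf h)\ge J_{u_0}/(1+(R-1)H)$. If this condition holds with $R=3$ in every layout of a plan, the value of the plan is determined by the empty profile.*

*Proof.* The first claim follows from Jensen's inequality for $E_\zeta$. The second follows by rescaling $t$, since $(1-H)\sqrt{1+2H}\le1$. ∎

**Strict inequality and small $\epsilon$.** Fix $\gamma,z\in(0,1)$. Use two tables, labelled $\pm$, each of weight $1/(2s^*)$, and two tiers:

- The top tier has probability $\gamma$ and level $s^*$ in both tables.
- The bottom tier has probability $1-\gamma$ and levels $s^*\pm z(s^*-1)$.

Since $K-s^*=K(s^*-1)$ and $s^*<2$, all levels lie in $[1,K]$ and are below $3$. Also $\bar s_\pm=s^*(1\pm\delta)$, where $\delta=(1-\gamma)z(K-1)/(2K)$. Consequently

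$$J_{\rm top}=\frac I{1-\delta^2},\qquad J_{\rm bottom}\ge\frac{I(1-z^2/K)}{1+\delta}\ge\frac{I(1-z^2)}2.$$

Choose this layout with probability $\beta=\frac12\sqrt{1-z^2}$, and the flat layout otherwise. Apply Lemma B.1 and consider separately the ranges $t<I$, $I\le t<J_{\rm top}$ and $t\ge J_{\rm top}$. This gives

$$\kappa\le\max\Big\{2^{-1/2},\ 1-\beta\gamma,\ \sqrt{1-\delta^2}\Big\}<1,$$

which completes part 1.

As $\epsilon\to0$ the third term is the largest, and it equals $1-(1-\gamma)^2z^2\epsilon^2/8+o(\epsilon^2)$. Letting $\gamma\to0$ and $z\to1$, and using $\kappa\ge1/\cosh(\epsilon/2)$, proves part 2.

**Large $\epsilon$.** Fix $T$ and let $K\to\infty$. Use the layout of Section 4 with

$$\theta_u=(0.89\,u/T)^2,\qquad m_u=\frac{K-1}T\cdot\frac{\theta_u}{1-\theta_u}\qquad(u=1,\dots,T).$$

Put $\mu_T=\frac1T\sum_u(1-\theta_u)^{-1}$. By (1), $J_u/I\to4\theta_u/\mu_T$. The contribution of the empty profile therefore tends to $\sqrt{\mu_T}/1.78$.

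Other profiles add only $o(1)$, uniformly, as we now show. The levels stay bounded as $K\to\infty$. Split the entries of $\mathbf h$ at $K^{-1/2}$.

- At most $\sqrt K$ entries are at least $K^{-1/2}$. In each table, with $\zeta$-probability $1-O(K^{-1/2})$, all of them have $\zeta_{jy}=1\le\bar s_y$.
- For the remaining entries, Jensen's inequality lets us replace $\zeta_{jy}$ by $s_{u_jy}$. Over the choice of tiers, their sum $\sum_jh_j(s_{u_jy}-\bar s_y)$ has mean zero and variance $O(K^{-1/2})$.

Thus $J(\mathbf h)\ge(1-o(1))J_{u_0}$ outside an event of probability $o(1)$. By Lemma B.1 we always have $J(\mathbf h)\ge J_{u_0}/T=\Omega(I)$. So only $t=\Omega(I)$ matters, and the exceptional event adds $o(1)$ to the value.

Finally, as $T\to\infty$, $\mu_T\to\operatorname{artanh}(0.89)/0.89<1.598$. Since $\sqrt{1.598}/1.78<0.711$, part 3 follows. ∎

## Appendix C. Proof of Theorem 3.3

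Fix a dataset. Implied constants may depend on the plan, $\epsilon$ and $\tau$, but not on the dataset or seed. The constants $C_0$ and $C_1$ depend only on the plan and $\epsilon$.

The plan has finite value, so all its $J_u$ are positive. For large $n$, every $D_x$ therefore lies between two positive constants that depend only on the plan and $\epsilon$. In particular $a_x=\Theta(\Lambda)$.

**Step 1: the weights.** Fix the seed. Let $\mathcal G$ be the event that every $\hat f_1(x)$ and every $\hat s_y$ is within $\alpha^2$ of its mean. By Hoeffding's inequality, $\mathcal G$ fails with probability $O(de^{-\Omega(n)})$. The error is always at most $d$, so this failure contributes $o(\Lambda)$.

On $\mathcal G$,

$$S_0:=\{x:f(x)\ge\alpha\}\subseteq S\subseteq\{x:f(x)\ge\alpha/4\}.$$

Since $E\hat s_y=\sum_xf(x)s_{u(x)y}$, we also have $|\hat q-q_S|\le2\alpha^2(1+4K/\alpha)\le\tau$ for small $\tau$. Both $\hat q$ and $q_S$ are at least $1$, so

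$$(1+\tau)^{-1}\le\lambda q_S\le1+\tau.\tag{3}$$

On $\mathcal G$, the set $S$ lies inside a fixed set of size at most $4/\alpha$, and each rounded number has at most four possible values. Hence only $O(1)$ pairs $(S,\lambda)$ can occur. We bound the remainder terms below for each such fixed pair and sum over the pairs. This removes the dependence of the weights on the reports.

**Step 2: thresholding.** The values in $S$ contribute $O(\sigma^2)$ in total. Clipping does not increase any error.

For $x\notin S$, put $\xi_x=\hat f_\lambda(x)-f(x)$. It is an average of $n$ bounded independent centered variables, so $E|\xi_x|^k=O(\sigma^k)$ for each fixed $k$. The squared error at $x$ is at most

$$f(x)^2\,\mathbf 1\{f(x)\le(1+4\tau)a_x\}+R_x,\tag{4}$$

where

$$R_x=\begin{cases}(4+1/\tau)^2\,\xi_x^2,& f(x)>\tau a_x,\\[2pt] \xi_x^2\,\mathbf 1\{\xi_x>(1+2\tau)a_x\},&f(x)\le\tau a_x.\end{cases}$$

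Indeed, a retained estimate has error $\xi_x^2$. A discarded value with $f(x)>(1+4\tau)a_x$ has $|\xi_x|\ge\tau f(x)/(1+4\tau)$.

Only $O(1/\Lambda)$ values fall in the first case. Their remainders have total expectation $O(\sigma^2/\Lambda)=o(\Lambda)$.

In the second case, Lemma 3.1 and (3) give $\operatorname{Var}\xi_x\le(1+\tau+o(1))\,a_x^2/(2L)$. Since $a_x\to0$, Bernstein's inequality yields, for large $n$,

$$\Pr[\xi_x>(1+2\tau)a_x]\le\exp\Big(-\frac{(1+2\tau)^2}{1+\tau}(1-o(1))L\Big)\le e^{-(1+\tau)L}.$$

By Hölder's inequality, $ER_x=O(\sigma^2e^{-L})=O(\sigma/d)$. These remainders total $O(\sigma)=o(\Lambda)$.

**Step 3: averaging over the seed.** It remains to bound the first term of (4). Only values with $f(x)\le C_0\Lambda$ contribute, and their squared frequencies sum to at most $C_0\Lambda$.

Let $\mathbf h$ list the frequencies in $S_0$. Call the seed *balanced* if

$$Z:=\sum_y\Big(\sum_{x\notin S_0}f(x)(s_{u(x)y}-\bar s_y)\Big)^2\le\tau^2.$$

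Expand the squares. The diagonal terms total at most a constant times $\alpha$, because $f(x)<\alpha$. The cross terms have ideal mean zero, so by (∗) their total mean obeys the same bound. Hence $EZ\le C_1\alpha$, and the seed is unbalanced with probability at most $C_1\tau$.

Consider a balanced seed and any pair $(S,\lambda)$ from Step 1. The conditional mean of $q_S$, given the values of $g$ on $S_0$, is $q_{S_0}$. By (3), Jensen's inequality and balance,

$$E_g\lambda\ge\frac1{1+\tau}E_g\frac1{q_{S_0}}\ge\frac1{(1+\tau)^2}E_g\frac1{(1-H)\bar s_y+\sum_{x'\in S_0}f(x')\ell_{x'}}.$$

The variables $(\ell_{x'})_{x'\in S_0}$ are within total variation distance $O(1/d)$ of independent $\{1,K\}$-valued variables with the same means. For large $n$ it follows that

$$D_x\ge(1+\tau)^{-3}J(\mathbf h),$$

where $J(\mathbf h)$ is evaluated at the tiers of $x$ and of the values in $S_0$.

Put $c_\tau=(1+4\tau)(1+\tau)^{3/2}$. For $f(x)>0$, the indicator in (4) then implies

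$$J(\mathbf h)\le t_x:=c_\tau^2\Lambda^2I/f(x)^2.$$

By (∗), this event has probability at most $\alpha$ more than under an ideal seed. Under an ideal seed,

$$\sum_{x\notin S_0}f(x)^2\Pr[J(\mathbf h)\le t_x]=c_\tau\Lambda\sum_{x\notin S_0}f(x)\sqrt{I/t_x}\,\Pr[J(\mathbf h)\le t_x]\le c_\tau\operatorname{val}(\Pi)\,\Lambda,$$

because the frequencies outside $S_0$ sum to $1-H$.

The loss is therefore at most $\big(c_\tau\operatorname{val}(\Pi)+C_0(C_1\tau+\alpha)+o(1)\big)\Lambda$. ∎

## Appendix D. Proof of the Lower Bounds

The approach is to extract a layout from an arbitrary protocol, and then show that its variable $J(\mathbf h)$ limits which values can be found.

Fix the seed. Let $y=(i,o)$ range over the pairs of a client and one of its possible reports. Define

$$b_y=\frac1n\min_x\Pr[M_i(x)=o],\qquad\ell_x(y)=\frac{\Pr[M_i(x)=o]}{nb_y}\in[1,K].$$

Then $\sum_yb_y\ell_x(y)=1$ and $\sum_yb_y\le1$.

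For a distribution $p$ on $[d]$, write $\ell_p=\sum_xp(x)\ell_x$. For a set $A$, let $U_A$ be the uniform distribution on $A$, and write $\ell_A=\ell_{U_A}$. Define

$$\Delta(A)=\max_{\phi:\ |\phi|\le1}\ \frac1{|A|}\sum_{x\in A}\Big|\sum_yb_y\big(\ell_x(y)-\ell_A(y)\big)\phi(y)\Big|.$$

Given a partition, $A(x)$ denotes the part containing $x$.

### D.1 Extracting tiers

**Lemma D.1.** *Suppose the seed takes $N$ values, and let $\delta>0$. There is a partition of $[d]$ into at most $2^{NK/\delta^2}$ parts, common to all seeds, such that*

$$E_\omega\sum_A\frac{|A|}d\Delta_\omega(A)\le\delta.$$

*Proof.* Define the energy of a partition as $E_\omega E_x\sum_yb_y\ell_{A(x)}(y)^2$, with $x$ uniform on $[d]$. It lies in $[0,K]$.

Start from the trivial partition, and suppose the current partition violates the conclusion. Choose a maximizing $\phi$ for every part and seed, and let $c_{x,\omega}$ be the corresponding inner sum in the definition of $\Delta$. Split each part according to the signs of $c_{x,\omega}$ for all $N$ seeds, obtaining parts $A'(x)$.

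By orthogonality, the energy increases by

$$E_\omega E_x\sum_yb_y\big(\ell_{A'(x)}-\ell_{A(x)}\big)^2\ge\big(E_\omega E_x|c_{x,\omega}|\big)^2>\delta^2.$$

The first inequality uses Cauchy–Schwarz and the fact that the sign of $c_{x,\omega}$ is constant on each new part. So there are at most $K/\delta^2$ steps, and each multiplies the number of parts by at most $2^N$. ∎

### D.2 A hard distribution

Fix $\tau\in(0,1/2)$, a set $B\subseteq[d]$, a profile $\mathbf h$ and $t>0$. Put

$$a=(1-\tau)\Lambda\sqrt{I/t},\qquad k=\lfloor(1-H)/a\rfloor.$$

Draw $W_1,\dots,W_r,V_1,\dots,V_k$ independently and uniformly from $B$. With $e_x$ the point mass at $x$, set

$$p_0=\sum_{j=1}^rh_je_{W_j}+(1-H-ka)U_B,\qquad p=p_0+a\sum_{j=1}^ke_{V_j}.$$

Draw the dataset i.i.d. from $p$. This construction does not depend on the seed.

We have $E\|f-p\|_2^2\le1/n=o(\Lambda)$. By Minkowski's inequality, a lower bound $c\Lambda$ on $E\|\hat f-p\|_2^2$ gives $l_2(\hat f)\ge(c-o(1))\Lambda$.

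For a fixed seed, a partition of $B$ *induces a layout*. Its tiers are the parts, with $\gamma_A=|A|/|B|$. Its tables are the pairs $y$, with weights $b_y$ and levels $s_{Ay}=\ell_A(y)$.

**Lemma D.2.** *Fix the seed and a partition of $B$ into $T$ parts, where $Td/|B|\le e^{o(L)}$. Put $\bar\Delta=\sum_A\gamma_A\Delta(A)$, and let $J(\mathbf h)$ refer to the induced layout. For fixed $\eta>0$ and $t$ in a fixed compact subset of $(0,\infty)$,*

$$\frac{E\|\hat f-p\|_2^2}\Lambda\ge(1-\tau)^3(1-H)\sqrt{I/t}\,\Big(\Pr[J(\mathbf h)\le t-\eta]-\frac{2K^2\bar\Delta}\eta\Big)-o(1).$$

*The $o(1)$ term is uniform in $\mathbf h$, $t$, the mechanisms and the estimator.*

*Proof.* If $k=0$, then $1-H<a=o(1)$ and there is nothing to prove. Assume $k\ge1$, and define

$$G_j=\sum_yb_y\frac{\big(\ell_{V_j}(y)-\ell_{A(V_j)}(y)\big)^2}{\ell_p(y)}.$$

**Step 1: $G_j$ is rarely much larger than $J(\mathbf h)$.** By symmetry, take $j=1$.

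The difference between $\ell_p$ and $(1-H)\ell_B+\sum_jh_j\ell_{W_j}$ is $a\sum_j(\ell_{V_j}-\ell_B)$. At every $y$ it has second moment at most $K^2a$. Both functions are at least $1$. Replacing the first by the second therefore changes $G_1$ by at most $K^3\sqrt a=o(1)$ in mean absolute value.

After this replacement, the summand at $y$ is $b_y\Phi_y(\ell_{V_1},\ell_{W_1},\dots,\ell_{W_r})$, where

$$\Phi_y(z_0,\dots,z_r)=\frac{(z_0-\ell_{A(V_1)}(y))^2}{(1-H)\ell_B(y)+\sum_jh_jz_j}.$$

This function is convex in each variable on $[1,K]$. It is therefore at most its multi-affine interpolant $\tilde\Phi_y(z)=E\Phi_y(\zeta)$, where the $\zeta_j\in\{1,K\}$ are independent with means $z_j$. The slope of $\tilde\Phi_y$ has absolute value at most $K$ in $z_0$, and at most $K^2h_j$ in $z_j$.

In $\sum_yb_y\tilde\Phi_y$, replace $\ell_{V_1},\ell_{W_1},\dots,\ell_{W_r}$ one at a time by the averages over their parts. At each replacement, condition on the other values and on the part $A$ of the current value $x$. The change is then $\sum_yb_y(\ell_x-\ell_A)\phi(y)$, where the slope $\phi$ does not depend on $x\in A$.

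By the definition of $\Delta$, the total mean absolute change is at most $(K+K^2H)\bar\Delta\le2K^2\bar\Delta$.

A $\{1,K\}$-valued variable with mean $s$ has variance $(s-1)(K-s)$. The final expression is thus exactly $J(\mathbf h)$ at the tiers of $V_1,W_1,\dots,W_r$. Markov's inequality gives

$$\Pr[G_j\le t]\ge\Pr[J(\mathbf h)\le t-\eta]-2K^2\bar\Delta/\eta-o(1).\tag{5}$$

**Step 2: an estimator yields a short list.** Let $\mathcal L=\{x:\hat f(x)-p_0(x)>\tau a\}$. If this set has more than $k(1+\tau^{-2})$ elements, replace it by the empty set. We claim that

$$\|\hat f-p\|_2^2\ge(1-\tau)^2a^2\,\#\{j:V_j\notin\mathcal L\}.\tag{6}$$

If the set was replaced, more than $k/\tau^2$ of its elements differ from every $V_j$. Each of them has squared error above $\tau^2a^2$, so the total exceeds $ka^2$.

Otherwise, an unlisted value occurring $c\ge1$ times among the $V_j$ has squared error at least $(c-\tau)^2a^2\ge(1-\tau)^2a^2c$. This proves (6).

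**Step 3: a value with $G_j\le t$ is rarely listed.** Condition on all the $W$'s and on all the $V$'s except $V_j$. Then $\mathcal L$ is a function of the reports alone.

Let $Q_x$ be the law of the reports when $V_j=x$. For a part $A$, let $Q_A$ be their law when $e_{V_j}$ is replaced by $U_A$ in $p$. Both are product measures. For $x\in A$,

$$\ln\frac{Q_x}{Q_A}=-\sum_{i=1}^n\ln(1-Z_i),\qquad Z_i=\frac{a(\ell_x-\ell_A)}{\ell_p}(i,o_i),$$

where $o_i$ is the report of client $i$. Under $Q_x$, the $Z_i$ are independent and centered. They satisfy $|Z_i|\le Ka=o(1)$ and $\sum_iEZ_i^2=na^2G_j$.

If $G_j\le t$, this sum is at most $2(1-\tau)^2L$. The log-likelihood ratio then has mean at most $((1-\tau)^2+o(1))L$ and variance $O(L)$. By Chebyshev's inequality, it exceeds $(1-\tau)L$ with probability $O(1/L)$. Hence

$$Q_x[x\in\mathcal L]\le e^{(1-\tau)L}\,Q_A[x\in\mathcal L]+O(1/L).$$

For each part, $\sum_{x\in A}Q_A[x\in\mathcal L]\le k(1+\tau^{-2})$. Moreover $k\le1/a=O(1/\sigma)=O(de^{-L})$. Averaging over $x\in B$ gives

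$$\Pr[V_j\in\mathcal L,\ G_j\le t]=O\Big(\frac{Td}{|B|}e^{-\tau L}+\frac1L\Big)=o(1).$$

Combine this with (5) and (6), and use $ka^2=(1-H)a-o(\Lambda)$. ∎

### D.3 Proof of the lower bound in Theorem 3.1

Take any protocol and a small $\tau>0$. For each seed separately, apply Lemma D.1 with $N=1$ and $\delta=\tau^2$. Each resulting partition of $B=[d]$ has a bounded number of parts and $\bar\Delta\le\tau^2$. The induced layouts, weighted by the seed probabilities, form a plan.

Modify each layout by multiplying its weights by $1-\tau$ and adding a table of weight $\tau/s^*$ in which every level is $s^*$. By Jensen's inequality, the modified plan satisfies

$$J'(\mathbf h)\ge(1-\tau)J(\mathbf h)+\tau I.$$

Its value is at least $\kappa$, so there are $\mathbf h$ and $t_0$ with

$$(1-H)\sqrt{I/t_0}\,\Pr[J'(\mathbf h)\le t_0]\ge\kappa-\tau.$$

By Theorem 3.2, $\kappa-\tau\ge1/2$ for small $\tau$. This forces $\tau I\le t_0\le4I$.

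Put $t=t_0/(1-\tau)$ and $\eta=\tau I$. Then $J'(\mathbf h)\le t_0$ implies $J(\mathbf h)\le t-\eta$. Apply Lemma D.2 with these choices, which are the same for all seeds, and average over the seed:

$$\frac{E\|\hat f-p\|_2^2}\Lambda\ge(1-\tau)^{7/2}(\kappa-\tau)-\frac{2K^2\sqrt\tau}I-o(1).$$

The bound is uniform over protocols. Letting $\tau\to0$ gives $l_2^*\ge(\kappa-o(1))\Lambda$. ∎

### D.4 Proof of Theorem 5.1

Apply Lemma D.1 to all $N=o(L)$ seeds at once, with $\delta=\tau^2$. The partition has $T_0=e^{o(L)}$ parts.

By Markov's inequality, the parts with $E_\omega\Delta_\omega(A)\le2\tau^2$ cover at least half of $[d]$. One of them, call it $B$, has at least $d/(2T_0)$ elements.

Use the trivial partition of $B$. For every seed, the induced layout has one tier, so $J_u\le I$. Apply Lemma D.2 with the empty profile, $t=(1+\tau)I$ and $\eta=\tau I$, and average over the seed:

$$\frac{E\|\hat f-p\|_2^2}\Lambda\ge\frac{(1-\tau)^3}{\sqrt{1+\tau}}\Big(1-\frac{4K^2\tau}I\Big)-o(1).$$

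Letting $\tau\to0$ completes the proof. ∎
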